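\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\eps}{\varepsilon}

\title{Bootstrapping from Noise: Polynomial-Time Emergence of\\ Thinking Processes in Self-Trained Tabular Reasoners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-training methods such as STaR, ReST$^{\text{EM}}$ and BRiTE fine-tune a model on those of its own thinking processes that end in a correct answer. We ask whether this loop can create a thinking process when the base model emits uniform noise. We study the rejection-sampling form of BRiTE with a replay buffer, small smoothing and a random stopping time. The model is a tabular reasoner: any adaptive architecture whose tokens are drawn from lookup tables, with each row sampled at most once per rollout. For every prompt distribution and verifier, we prove that polynomially many rollouts lead, with high probability, to a reasoner that no bounded sequence of non-worsening edits can noticeably improve. Neither concavity nor coverage is assumed.

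For a generic hard-attention architecture this gives two global learning guarantees in polynomial time. First, self-training learns every read-once AND/OR formula whose variables appear in prompt order, under every product distribution. The only labels are final answers, and the prompts are augmented with random windows and stakes that do not depend on the target. Second, it learns every polynomial-size Boolean formula under every distribution, provided that the training mixture contains intermediate questions a constant number of gates apart. Their order and dependencies are not revealed. The proofs rest on an exact Gibbs law for the replay buffer.
\end{abstract}

\section{Introduction}

A common way to improve the reasoning of a language model is to sample thinking processes, keep those that reach the correct answer, and fine-tune on them \citep{zelikman2022,dong2023,singh2023}. \citet{zhong2025} cast these methods as instances of one EM algorithm, BRiTE, with the thinking process as the latent variable. Their aim is to obtain correct reasoning without human-written rationales. They prove a $1/T$ rate for exact updates when the log-likelihood is concave.

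Concavity excludes a central difficulty of this aim. A new intermediate step is worthless until a later step uses it, and there is no reason to use it until it computes something. Progress can therefore require several changes, of which only the last is rewarded. This leads to the question studied here: \emph{can self-training build a multi-step thinking process, in polynomial time, from a base model that has none?}

We show that it can in tabular models, and that the mechanism is the sampling noise which an analysis of exact updates discards. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We analyze an online form of rejection-sampling BRiTE. It stores accepted rollouts in a buffer, forgets them at random, and refits by smoothed maximum likelihood. For every tabular reasoner with $d$ entries and every task, suitable hyperparameters give the following guarantee after $d^{O(L)}\,\mathrm{poly}(1/\delta,1/\eps)$ rollouts (Theorem~\ref{thm:main}). With probability $1-\eps$, the model acts as a deterministic reasoner that cannot gain $\delta$ by any $L$ edits along which its value never falls below the current one.
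\item With a hard-attention architecture, the algorithm learns every read-once AND/OR formula on ordered, independent inputs in polynomial time (Theorem~\ref{thm:readonce}). The depth is unrestricted, and the bracketing, gates, negations and input biases are unknown. Training uses random windows and stakes, but no label other than the final answer. The trained model can also compute each influential subformula.
\item With the same architecture, it learns any hierarchy of Boolean questions under any input distribution, if each question is a constant-size formula in prompt bits and earlier questions and the expanded formulas have polynomial size (Theorem~\ref{thm:hierarchy}). The questions are sampled uniformly, with no curriculum.
\end{itemize}
In all three results the initial model is uniform, and no optimization or sampling oracle is used. The polynomials have large degree, which we have not optimized.

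\subsection{Related Works}

\paragraph{EM-type Methods.} Incremental and stochastic versions of EM are classical \citep{neal1998,celeux1985}. Global convergence of reward-weighted fitting is known when the policy has a free distribution at each state of a given MDP \citep{strupl2022,brun2026}, and for softmax bandits with incomplete fitting \citep{wang2026}. In our setting, rows are shared by exponentially many prompts and prefixes, and the meaning of the intermediate states must itself be learned.

\paragraph{Reasoning from Outcome Rewards.} \citet{rajaraman2026} obtain guarantees when the base model covers the correct chain of thought. \citet{barzilai2026} study when outcome rewards select the right composition of given skills. \citet{ranmilo2026} analyze a transformer on one graph task with suitable training data. Our main theorem places no condition on the task, and our applications learn both the steps and their wiring.

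\paragraph{Learning Formulas.} Both target classes below can be learned by dedicated algorithms. \citet{schapire1994} learns read-once formulas under product distributions, even in unknown order, and \citet{rivest1994} learn complex concepts from labeled subconcepts. \citet{malach2019} learn tree-structured circuits by layerwise training, given the tree and a correlation assumption. To our knowledge, it was not known that a generic self-training loop learns either class.

\paragraph{Evolution and Markov Chains.} Our proof uses several existing ideas. Reversible populations that breed by Dirichlet prediction were studied by \citet{watkins2014}, and Gibbs-type laws for policy search by \citet{hoffman2007}. Proposition~\ref{prop:gibbs} is a version of this principle for replay buffers. Drawing conclusions from entropy dissipation before a chain has mixed follows \citet{bala2022} and \citet{liu2024}, and our path argument is in the style of \citet{jerrum1989}.

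Evolvability \citep{valiant2009} and weak-mutation models \citep{paixao2017} take local search with neutral moves as their definition. We derive a guarantee of this kind from the fitting dynamics. \citet{livnat2014} analyze repeated refitting of a product distribution under weak selection, with bounds polynomial in the inverse initial success probability. The usefulness of inactive nodes and of rewards for simpler functions was observed experimentally by \citet{miller2000} and \citet{lenski2003}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. For a probability measure $\pi$, the integral of $f$ is $\pi(f)$. The indicator of a set $U$ is $\mathbf 1_U$.

\section{Preliminaries}

We use the graphical model of \citet{zhong2025}. A prompt $x$ is drawn from a distribution $\rho$ on a finite set. The model generates a thinking process $z$ and an answer $y$. An evaluation signal $o\in\{0,1\}$ is then drawn from a fixed law $\PP(o\mid x,z,y)$, and the rollout is \emph{accepted} if $o=1$.

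\paragraph{Tabular Reasoners.} There are finitely many \emph{rows} $r$, each with a finite alphabet $A_r$ of at least two tokens. The number of entries is $d=\sum_r|A_r|$. A parameter $\theta$ assigns a distribution $\theta_r$ on $A_r$ to each row.

An \emph{architecture} is any deterministic procedure that looks at the prompt and the tokens drawn so far, and either stops with an answer or names a row not yet sampled. In the second case, the next token is drawn from that row. The procedure may reuse earlier tokens freely. A rollout is recorded by its \emph{trace} $w=(x,(r_1,a_1),\dots,(r_j,a_j))$, which determines $z$ and $y$. The probability that a rollout has trace $w$ and is accepted, and the objective, are
\begin{equation}\label{eq:lambda}
\Lambda_\theta(w)=\rho(x)\,\PP(o=1\mid x,z,y)\prod_{i=1}^j\theta_{r_ia_i},
\qquad
J(\theta)=\sum_w\Lambda_\theta(w)\in[0,1].
\end{equation}

\paragraph{Programs.} A \emph{program} $\sigma$ is a deterministic parameter, that is, a choice of one token in each row. Write $\sigma\sim\theta$ when these tokens are drawn independently from the rows of $\theta$. Since a rollout samples each row at most once, running $\theta$ is equivalent to drawing $\sigma\sim\theta$ and running $\sigma$. Consequently,
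\begin{equation}\label{eq:affine}
\Lambda_\theta=\EE_{\sigma\sim\theta}[\Lambda_\sigma],\qquad
J(\theta)=\EE_{\sigma\sim\theta}[J(\sigma)],\qquad
\|\Lambda_\theta-\Lambda_{\theta'}\|_1\le\|\theta-\theta'\|_1 .
\end{equation}
In particular, $J$ is affine in each row. It is generally far from concave.

\section{Generic Algorithm and Its Guarantee}

\subsection{Bootstrapping with a Replay Buffer}\label{sec:algorithm}

The algorithm has a buffer scale $N\in\mathbb N$, a smoothing constant $\alpha\in(0,1]$, and a horizon $T$. It keeps a multiset $B$ of accepted traces, initially empty. Let $n_{ra}$ count the traces in $B$ that drew token $a$ from row $r$. We describe the algorithm in continuous time.
\begin{itemize}[leftmargin=*]
\item \textbf{E-step.} At the times of a Poisson process of rate $N$, draw a fresh prompt and one rollout of the current model. Add its trace to $B$ if it is accepted.
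\item \textbf{Forgetting.} Each stored trace is deleted independently at rate $1$.
\item \textbf{M-step.} At all times, the current model is
\begin{equation}\label{eq:mstep}
\hat\theta(B)=\arg\max_\theta\Big\{\sum_{w\in B}\log\Lambda_\theta(w)+\alpha\sum_{r,a}\log\theta_{ra}\Big\},
\qquad
\hat\theta(B)_{ra}=\frac{n_{ra}+\alpha}{\sum_{b\in A_r}(n_{rb}+\alpha)} .
\end{equation}
\end{itemize}
The output is $\theta_{\rm out}=\hat\theta(B_t)$, where $t$ is uniform on $[0,T]$.

The initial model $\hat\theta(\emptyset)$ is uniform in every row. Given its prompt, an accepted trace is an exact sample from the posterior in BRiTE's E-step. As in other rejection-sampling methods, prompts enter the buffer in proportion to their success probability. The expected number of rollouts is $NT/2$, and the expected buffer size is at most $N$.

\subsection{The Gibbs Law of Self-Training}

Let $\Dir_\alpha$ be the product over rows of the symmetric Dirichlet distributions with parameter $\alpha$. Write $B(w)$ for the multiplicity of $w$ in $B$, and consider only traces that can be accepted. Define
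\begin{equation}\label{eq:joint}
\Pi(d\theta,B)=\frac1Z\,\Dir_\alpha(d\theta)\prod_w\frac{(N\Lambda_\theta(w))^{B(w)}}{B(w)!},
\end{equation}
where $Z$ is the normalizing constant. Let $\pi$ and $\mu$ be the marginal laws of $\theta$ and $B$.

\begin{proposition}\label{prop:gibbs}
We have $\pi(d\theta)=Z^{-1}e^{NJ(\theta)}\Dir_\alpha(d\theta)$ and $\mu(\emptyset)=1/Z\ge e^{-N}$. Moreover, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Given $\theta$, the counts $B(w)$ are independent Poisson variables with means $N\Lambda_\theta(w)$.
\item Given $B$, the rows of $\theta$ are independent with mean $\hat\theta(B)$. Hence $\EE[\Lambda_\theta(w)\mid B]=\Lambda_{\hat\theta(B)}(w)$.
\item The buffer process $(B_t)$ is reversible with respect to $\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The computation is in Appendix~\ref{app:gibbs}.
\end{proof}

The buffer scale thus acts as an inverse temperature, and the energy is the \emph{population} objective. The random parameter $\theta$ is only a device for the analysis; the algorithm never samples it.

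\subsection{Self-Training Crosses Plateaus}

Maximizing $J$ includes Boolean satisfiability, so we cannot expect the buffer to mix quickly. What it achieves quickly is the following strong form of local optimality.

\begin{definition}\label{def:stable}
An \emph{edit} changes the token of a program in one row. A program $\sigma_0$ is \emph{$(L,\delta)$-stable} if there is no sequence of edits $\sigma_0\to\sigma_1\to\dots\to\sigma_\ell$ with $\ell\le L$ such that
\[
J(\sigma_j)\ge J(\sigma_0)\ \text{ for all } j,\qquad J(\sigma_\ell)\ge J(\sigma_0)+\delta .
\]
\end{definition}

The intermediate edits may have no effect at all. For example, they may assemble a new reasoning step that is not used until the last edit.

\begin{theorem}\label{thm:main}
Fix any tabular reasoner with $d$ entries, any prompt distribution and any evaluation signal. For $L\in\mathbb N$ and $\delta,\eps\in(0,1)$, run the algorithm of Section~\ref{sec:algorithm} with
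\[
N=\Big\lceil\frac1\delta\log\frac{24d^{2L}}{\eps}\Big\rceil,\qquad
0<\alpha\le\frac{\eps}{16d^2\log(4Nd/\eps)},\qquad
T\ge\frac{4\cdot10^4\,L^2d^{2L}N^3}{\alpha\eps}.
\]
Then a program $\sigma\sim\theta_{\rm out}$ is $(L,\delta)$-stable with probability at least $1-\eps$, over the training run and the draw of $\sigma$.
\end{theorem}

\begin{proof}
The full argument is in Appendix~\ref{app:convergence}.
\end{proof}

With the largest allowed $\alpha$ and the smallest allowed $T$, the expected number of rollouts is $d^{O(L)}\,\mathrm{poly}(1/\delta,1/\eps)$. The buffer scale depends on the model size only through $\log d$.

The proof has three steps. First, the empty buffer has relative entropy at most $N$ with respect to $\mu$, so little entropy is being dissipated at a typical time. Second, low dissipation forces approximate equilibrium for transfers of mass between two entries of a row. Such transfers meet no energy barrier, because $J$ is affine along them. Third, an unstable program is linked by $L$ transfers to one whose equilibrium weight is about $e^{N\delta}$ times larger or more. It can therefore carry only a small probability.

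\section{Emergence of Thinking Processes}

We now give one architecture in which stability implies global correctness for two classes of tasks.

\subsection{A Hard-Attention Reasoner}\label{sec:attention}

A prompt consists of bits $x\in\{0,1\}^n$ and an independent, uniformly random \emph{instruction} $c\in\cC$. Each instruction has a nonempty window $I_c\subseteq[n]$ and a thinking budget $s_c\in[s]$. The model has $H\ge2$ interchangeable \emph{slots} and three kinds of rows:
\begin{itemize}[leftmargin=*]
\item for each instruction, a \emph{start row}, whose token is a slot;
\item for each slot, two \emph{attention rows}, whose tokens are prompt positions or slots;
\item for each slot and each pair of bits, a \emph{value row}, whose token is a bit.
\end{itemize}
Thus $d=|\cC|H+2H(n+H)+8H$.

To evaluate a slot, the model draws its two attention tokens and obtains a bit from each, by reading the prompt or by evaluating another slot. It then draws the value from the row indexed by these two bits. A row consulted again repeats its first token. The answer is the value of the start slot. The model \emph{aborts} and answers $0$ if it attends to a position outside $I_c$, or if it would need more than $s_c$ slot evaluations, counted with repetition.

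Under a program $\sigma$, instruction $c$ computes a Boolean function $f_c$ of $x_{I_c}$. We assume that acceptance depends only on the prompt and the answer. Then
\[
J(\sigma)=\frac1{|\cC|}\sum_{c\in\cC}R_c(f_c),
\]
where $R_c(f)$ is the acceptance probability of the answer $f(x)$ under instruction $c$.

\begin{lemma}\label{lem:compose}
Let $H\ge|\cC|s+k$, and let $\sigma$ be $(6k+1,\delta)$-stable. Fix an instruction $c$. Let $\phi$ be a formula with $k'\in[k]$ arbitrary binary gates, whose leaves are bits $x_i$ with $i\in I_c$ or functions $f_{c'}$ with $I_{c'}\subseteq I_c$. Suppose that $k'$ plus the sum of $s_{c'}$ over leaves of the second kind is at most $s_c$. Then
\[
R_c(f_c)\ge R_c(\phi)-|\cC|\delta .
\]
\end{lemma}

\begin{proof}
The formula can be written into unused slots at no cost; see Appendix~\ref{app:compose}.
\end{proof}

The lemma applies to all instructions at once. It can therefore be iterated to any depth while the number of edits stays constant.

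\subsection{Learning from Final Answers Alone}

Let the bits of $x$ be independent with arbitrary unknown biases. Let $g$ be an unknown \emph{ordered read-once formula}: a binary tree of gates whose leaves are literals of distinct variables, with indices increasing from left to right. Some variables may be absent. The only label is $g(x)$.

\paragraph{Windows and Stakes.} Fix an even integer $K$. The instructions are all pairs $c=(I,\tau)$ of an interval $I\subseteq[n]$ and a stake $\tau\in\{0,1/K,\dots,1\}$. The window is $I$ and the budget is $2|I|-1$. A wrong answer is rejected. A correct answer is accepted with probability $1-\tau$ if it is $1$, and with probability $\tau$ if it is $0$. The model is therefore always asked for the same final answer, from a random part of the prompt and with a random trade-off between the two errors. At test time we use the instruction $([n],1/2)$.

\paragraph{Subformulas.} Let $g_v$ be the function computed at node $v$. Let $a_v$ and $b_v$ be the probabilities that the formula outputs $1$ when $v$ is replaced by the constants $0$ and $1$. By complementing $g_v$ if necessary and adjusting the adjacent gates, assume that $\kappa_v=b_v-a_v\ge0$. Let $I_v$ be the interval spanned by the leaves below $v$, except that $I_v=[n]$ at the root. Let $\tau_v$ be a stake nearest to $(a_v+b_v)/2$. At the root, $\kappa_v=1$ and $\tau_v=1/2$. The learner knows none of these quantities at the other nodes.

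\begin{theorem}\label{thm:readonce}
Let $g$ be an ordered read-once formula on independent inputs, and let $\eps\in(0,1)$. Assume one of the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item All gates are AND or OR. In this case set $\gamma=1$.
\item The binary gates are arbitrary, and $\kappa_v\ge\gamma>0$ at every node.
\end{enumerate}
There are $K,H,N,\alpha,T$, depending only on $n,\eps,\gamma$, for which the algorithm with windows and stakes runs in expected time $\mathrm{poly}(n,1/\eps,1/\gamma)$ and has the following property. If $y_v$ is the answer of $\theta_{\rm out}$ on a fresh input with instruction $(I_v,\tau_v)$, then
\[
\kappa_v\,\PP\big(y_v\ne g_v(x)\big)\le\eps\qquad\text{for every node }v .
\]
In particular, the test error is at most $\eps$. The probability is over training, the input and the rollout.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:compose} along the unknown tree in Appendix~\ref{app:readonce}.
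\end{proof}

Part (a) needs no assumption on depth, balance or correlation. Some windows happen to span subformulas. For such a window and the right stake, the best guess of the final answer is the value of the subformula. Guesses on short windows then become intermediate steps for longer ones.

\subsection{Learning from an Unordered Mixture of Questions}

General formulas cannot be learned from their values alone, under standard cryptographic assumptions \citep{kearns1994}. A training set, however, may contain easier questions along with harder ones.

Call $g_1,\dots,g_m:\{0,1\}^n\to\{0,1\}$ a \emph{$(k,s)$-hierarchy} if two conditions hold. In some order, each $g_j$ is given by a formula with between $1$ and $k$ binary gates, whose leaves are prompt bits or earlier questions. After all questions are expanded recursively, each formula has at most $s$ gates. Variables and questions may be used many times.

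The instructions are the pairs $(j,b)\in[m]\times[s]$, with window $[n]$ and budget $b$. An answer is accepted exactly when it equals $g_j(x)$. Each rollout sees a fresh input and is checked on one question.

\begin{theorem}\label{thm:hierarchy}
Let $g_1,\dots,g_m$ be a $(k,s)$-hierarchy, let $x$ have any distribution on $\{0,1\}^n$, and let $\eps\in(0,1)$. There are $H,N,\alpha,T$, depending only on $n,m,k,s,\eps$, for which the algorithm runs in expected time $(2nmks/\eps)^{O(k)}$ and has the following property. For every $j$, the answer of $\theta_{\rm out}$ on a fresh input with instruction $(j,s)$ differs from $g_j(x)$ with probability at most $\eps$.
\end{theorem}

\begin{proof}
The induction over the hierarchy is in Appendix~\ref{app:hierarchy}.
\end{proof}

The learner is never told which questions help with which others, and the gates between questions are never supervised.

\begin{remark}[The role of sampling]
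Exact BRiTE fails from the same initial model. Take $g_1=x_1$ and $g_2=1-x_1$. The exact update sets each row to its posterior token frequencies, leaving unvisited rows unchanged. It commutes with permutations of the slots, so every start row remains uniform. The two questions then have the same answer distribution, and the average accuracy is $1/2$ at every iteration. This argument uses symmetry and says nothing about exact updates from a random initialization.
\end{remark}

\section{Conclusion}

We have shown that fine-tuning on one's own accepted rollouts can build deep computations from a uniform base model in polynomial time. Finite sampling explores changes that are not yet rewarded, and the evaluation signal retains them once they become useful.

The results have clear limits. They concern tabular reasoners with inverse-polynomial smoothing, and they hold at a random stopping time. They cover the rejection-sampling E-step, and not an E-step trained by reinforcement learning. The global guarantees need windows and stakes, or intermediate questions. Whether gradient-trained transformers cross plateaus in the same way remains open.

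\appendix

\section{Missing Proofs in the Main Paper}

\subsection{Proof of Proposition~\ref{prop:gibbs}}\label{app:gibbs}

\begin{proof}
Summing \eqref{eq:joint} over $B$ gives $Z^{-1}e^{NJ(\theta)}\Dir_\alpha(d\theta)$ and proves (i). Since $J\le1$, we have $Z\le e^N$. Taking $B=\emptyset$ gives $\mu(\emptyset)=1/Z$.

For fixed $B$, the product in \eqref{eq:joint} is proportional to $\prod_{r,a}\theta_{ra}^{n_{ra}}$. The rows are therefore independent Dirichlet vectors with parameters $n_{ra}+\alpha$, whose means are given by \eqref{eq:mstep}. The product in \eqref{eq:lambda} contains at most one entry from each row, so its expectation factorizes. This proves (ii).

Finally, \eqref{eq:joint} and (ii) give
\[
\mu(B+w)\,(B(w)+1)=\mu(B)\,\EE[N\Lambda_\theta(w)\mid B]=\mu(B)\,N\Lambda_{\hat\theta(B)}(w).
\]
The buffer moves from $B+w$ to $B$ at rate $B(w)+1$, and from $B$ to $B+w$ at rate $N\Lambda_{\hat\theta(B)}(w)$. This is detailed balance. The process does not explode, since insertions occur at rate at most $N$.
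\end{proof}

\subsection{Proof of Lemma~\ref{lem:compose}}\label{app:compose}

\begin{proof}
Under a fixed program and instruction, the slots evaluated and the decision to abort do not depend on $x$. Each instruction starts evaluating at most $s$ slots. Hence at least $k$ slots are never evaluated under any instruction. Editing their rows changes no rollout.

Write the gates of $\phi$ into $k'$ of these slots, with at most six edits per gate. For a leaf $x_i$, attend to position $i$. For a leaf $f_{c'}$ whose instruction does not abort, attend to the start slot of $c'$. If $c'$ aborts, then $f_{c'}\equiv0$. In that case attend to any position in $I_c$, and choose the value rows as if that input were $0$. All these edits leave $J$ unchanged.

Now edit the start row of $c$ so that it names the top gate of $\phi$. The reused computations evaluate only unedited slots. By the conditions on windows and budgets, the new computation does not abort, so it returns $\phi(x)$. No other instruction is affected. We have made at most $6k+1$ edits, and the last changes $J$ by $(R_c(\phi)-R_c(f_c))/|\cC|$. Stability forces this change to be less than $\delta$.
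\end{proof}

\subsection{Proof of Theorem~\ref{thm:readonce}}\label{app:readonce}

\begin{proof}
Choose
\[
K=2\Big\lceil\frac{4n^2}{\eps\gamma}\Big\rceil,\qquad
H=(2n-1)|\cC|+1,\qquad
\delta=\frac{\eps\gamma}{16n^2|\cC|},\qquad
\beta=2|\cC|\delta+\frac1K\le\frac{\eps\gamma}{4n^2}.
\]
Apply Theorem~\ref{thm:main} with $L=7$ and failure probability $\eps/2$, taking the largest $\alpha$ and the smallest $T$. Since $|\cC|\le n^2(K+1)$, the expected running time is polynomial. A rollout of $\theta_{\rm out}$ is a rollout of $\sigma\sim\theta_{\rm out}$. It therefore suffices to prove, for every $(7,\delta)$-stable program, that
\[
E_v:=\kappa_ve_v\le\eps/2,\qquad\text{where } e_v=\PP(f_v\ne g_v)\text{ and } f_v=f_{(I_v,\tau_v)} .
\]

\paragraph{Step 1: final answers score subformulas.} For $c=(I,\tau)$, the acceptance rule gives
\[
R_c(f)=\tau\,\PP(g=0)+\EE[f\cdot(g-\tau)].
\]
The formula is ordered and read-once, so $I_v$ contains no variable used outside the subtree of $v$. Independence then gives $\EE[g\mid x_{I_v}]=a_v+\kappa_vg_v$. Put $\tau^*=(a_v+b_v)/2$. For every Boolean function $f$ of $x_{I_v}$,
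\[
\EE[f\cdot(g-\tau^*)]=\kappa_v\,\EE\big[f\cdot(g_v-\tfrac12)\big]
=\frac{\kappa_v}2\big(\PP(g_v=1)-\PP(f\ne g_v)\big).
\]
Replacing $\tau^*$ by $\tau_v$ changes the difference between the values of two Boolean functions by at most $|\tau_v-\tau^*|\le1/(2K)$. Lemma~\ref{lem:compose} with $k=1$ therefore yields
\begin{equation}\label{eq:compare}
E_v\le\kappa_v\,\PP(\phi\ne g_v)+\beta
\end{equation}
for every one-gate formula $\phi$ allowed by that lemma.

Constants and literals in $I_v$ are allowed, so $E_v\le\beta$ at a leaf. If $v$ has children, call them $1$ and $2$. Their windows are disjoint subsets of $I_v$, and
\[
1+(2|I_1|-1)+(2|I_2|-1)\le2|I_v|-1 .
\]
Hence any gate applied to $(f_1,f_2)$ is allowed.

\paragraph{Step 2: case (a).} Here no $g_v$ needs to be complemented. We claim that
\begin{equation}\label{eq:recursion}
E_v\le E_1+E_2+\min\{E_1,E_2\}+\beta .
\end{equation}
Let $v$ be an AND gate and put $q_i=\PP(g_i=1)$. Then $\kappa_1=\kappa_vq_2$ and $\kappa_2=\kappa_vq_1$.

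If $e_1>q_1$, use $\phi=0$ in \eqref{eq:compare}. This gives $E_v\le\kappa_vq_1q_2+\beta\le E_1+\beta$. The case $e_2>q_2$ is symmetric. Otherwise use $\phi=f_1f_2$ and the identity
\[
f_1f_2-g_1g_2=(f_1-g_1)g_2+g_1(f_2-g_2)+(f_1-g_1)(f_2-g_2).
\]
The pairs $(f_1,g_1)$ and $(f_2,g_2)$ are independent, so
\[
\kappa_v\,\PP(\phi\ne g_v)\le\kappa_v(e_1q_2+q_1e_2+e_1e_2)\le E_1+E_2+\min\{E_1,E_2\}.
\]
The last step uses $e_1\le q_1$ and $e_2\le q_2$. For an OR gate, apply the same argument to the complements of all functions. This proves \eqref{eq:recursion}.

Let $n_v$ be the number of leaves below $v$. We show by induction that $E_v\le\beta n_v^2$. This holds at leaves. If $n_1\le n_2$, then \eqref{eq:recursion} gives
\[
E_v\le\beta(2n_1^2+n_2^2+1)\le\beta(n_1+n_2)^2,
\]
because $2n_1n_2\ge n_1^2+1$. Hence $E_v\le\beta n^2\le\eps/2$.

\paragraph{Step 3: case (b).} Let $\phi$ be the true gate of $v$ applied to $(f_1,f_2)$. A union bound and \eqref{eq:compare} give $e_v\le e_1+e_2+\beta/\gamma$, and $e_v\le\beta/\gamma$ at leaves. There are at most $2n-1$ nodes, so $E_v\le e_v\le2n\beta/\gamma\le\eps/2$.
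\end{proof}

\subsection{Proof of Theorem~\ref{thm:hierarchy}}\label{app:hierarchy}

\begin{proof}
Here $|\cC|=ms$. Choose $H=ms^2+k$, $\beta=\eps/(2s)$ and $\delta=\beta/|\cC|$. Apply Theorem~\ref{thm:main} with $L=6k+1$ and failure probability $\eps/2$, taking the largest $\alpha$ and the smallest $T$. This gives the stated running time.

Fix a stable program. Let $s_j\le s$ be the number of gates in the expanded formula of $g_j$. We prove by induction along the hierarchy that
\[
\PP(f_{(j,b)}\ne g_j)\le\beta s_j\qquad\text{whenever } s_j\le b\le s .
\]
Suppose the defining formula of $g_j$ has $k_j\ge1$ gates and question leaves $g_{i_1},\dots,g_{i_h}$, listed with repetition. Then $s_j=k_j+\sum_ls_{i_l}$. Replace each $g_{i_l}$ by $f_{(i_l,s_{i_l})}$ to obtain a formula $\phi$. It satisfies the conditions of Lemma~\ref{lem:compose} for instruction $(j,b)$. The lemma, a union bound and the induction hypothesis give
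\[
\PP(f_{(j,b)}\ne g_j)\le\PP(\phi\ne g_j)+\beta\le\beta\sum_{l=1}^hs_{i_l}+\beta\le\beta s_j .
\]
This includes the base case $h=0$. Taking $b=s$ bounds the error of a stable program by $\eps/2$. Adding the failure probability completes the proof.
\end{proof}

\section{Convergence Results}\label{app:convergence}

\subsection{Technical Lemmas}

The Dirichlet form of the buffer process is
\[
\cE(F)=\sum_B\mu(B)\sum_wN\Lambda_{\hat\theta(B)}(w)\,\big(F(B+w)-F(B)\big)^2 .
\]
Let $h_t(B)=\PP(B_t=B)/\mu(B)$. The first lemma bounds the total dissipation.

\begin{lemma}\label{lem:dissipation}
We have $\int_0^\infty\cE(\sqrt{h_t})\,dt\le N/4$.
\end{lemma}

\begin{proof}
By reversibility, $h_t(B)=Z\,\PP(B_t=\emptyset\mid B_0=B)\in[0,Z]$, and $\partial_th_t=\mathcal Gh_t$ for the generator $\mathcal G$. Also $|\mathcal Gh_t(B)|\le Z(N+|B|)$, which is $\mu$-integrable by Proposition~\ref{prop:gibbs}(i).

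For $\xi>0$, let $\Phi(h)=(h+\xi)\log(h+\xi)$. Its derivative is bounded on $[0,Z]$, so we may differentiate under the sum. Write $\Delta_w$ for the increment from $B$ to $B+w$. Detailed balance gives
\[
\frac d{dt}\mu(\Phi(h_t))
=-\sum_{B,w}\mu(B)N\Lambda_{\hat\theta(B)}(w)\,\Delta_wh_t\cdot\Delta_w\log(h_t+\xi)
\le-4\,\cE\big(\sqrt{h_t+\xi}\big),
\]
where we used $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. Jensen's inequality gives $\mu(\Phi(h_t))\ge\Phi(1)\ge0$. Therefore
\[
4\int_0^\infty\cE\big(\sqrt{h_t+\xi}\big)\,dt\le\mu(\Phi(h_0)).
\]
As $\xi\to0$, the right side tends to $\log Z\le N$. Fatou's lemma finishes the proof.
\end{proof}

For the next two lemmas, fix a bounded function $F$ of the buffer. Under $\Pi$, define
\[
f(\theta)=\EE[F(B)\mid\theta],\qquad V(\theta)=\Var(F(B)\mid\theta).
\]

\begin{lemma}\label{lem:local}
We have $\pi(V)\le\cE(F)$. Moreover, if $\|\theta-\theta'\|_1\le1/(2N)$, then
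\begin{equation}\label{eq:local}
(f(\theta)-f(\theta'))^2\le4\big(V(\theta)+V(\theta')\big).
\end{equation}
\end{lemma}

\begin{proof}
The Poisson Poincar\'e inequality \citep[Chapter 18]{last2017} states that, for independent Poisson counts $B(w)$ with means $\lambda_w$,
\[
\Var F(B)\le\sum_w\lambda_w\,\EE\big[(F(B+w)-F(B))^2\big].
\]
Apply it given $\theta$, with $\lambda_w=N\Lambda_\theta(w)$. Integrating over $\pi$ and using Proposition~\ref{prop:gibbs}(ii) gives $\pi(V)\le\cE(F)$.

Next, couple the Poisson counts under $\theta$ and $\theta'$ coordinate by coordinate. By \eqref{eq:affine}, the two buffer laws have total variation distance at most $N\|\Lambda_\theta-\Lambda_{\theta'}\|_1\le1/2$. Their pointwise minimum therefore has mass at least $1/2$. Integrating
\[
(f(\theta)-f(\theta'))^2\le2(F(B)-f(\theta))^2+2(F(B)-f(\theta'))^2
\]
against this minimum proves \eqref{eq:local}.
\end{proof}

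A \emph{pair} $p=(r,\{a,b\})$ consists of two entries in one row. There are at most $d^2/2$ pairs. A \emph{$p$-fiber} is a segment obtained by fixing $\theta_{ra}+\theta_{rb}$ and all other entries. Let $f_p$ be the conditional expectation of $f$ under $\pi$ given the $p$-fiber. From now on, $\|\cdot\|$ is the norm of $L^2(\pi)$.

\begin{lemma}\label{lem:fiber}
For every pair $p$, we have $\|f-f_p\|^2\le C\,\cE(F)$, where $C=1300N^2/\alpha$.
\end{lemma}

\begin{proof}
Parametrize a fiber by $u=\theta_{rb}/(\theta_{ra}+\theta_{rb})$. Under $\Dir_\alpha$, this ratio has law $\mathrm{Beta}(\alpha,\alpha)$ and is independent of the fiber. The objective is affine in $u$ with values in $[0,1]$. After exchanging $a$ and $b$ on this fiber if necessary, the conditional law under $\pi$ is
\begin{equation}\label{eq:fiber}
\nu(du)\propto\big(u(1-u)\big)^{\alpha-1}e^{-\lambda u}\,du,\qquad0\le\lambda\le N .
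\end{equation}

Split $[0,1]$ into $M=8N$ equal intervals, with masses $\nu_1,\dots,\nu_M$ from left to right. The function $(u(1-u))^{\alpha-1}$ is at least $1$. Its integral is $\frac2\alpha\,\Gamma(1+\alpha)^2/\Gamma(1+2\alpha)$, which is at most $2/\alpha$ by log-convexity of $\Gamma$. Hence
\begin{equation}\label{eq:tail}
\frac{\sum_{j\ge i}\nu_j}{\nu_i}
\le\frac{(2/\alpha)\,e^{-\lambda(i-1)/M}}{(1/M)\,e^{-\lambda i/M}}
\le\frac{2e^{1/8}M}{\alpha}\le\frac{5M}{2\alpha}.
\end{equation}

Let $\bar f_i$ and $\bar V_i$ be the conditional means of $f$ and $V$ on the $i$th interval. Parameters in equal or adjacent intervals have $\ell_1$ distance at most $4/M=1/(2N)$. By \eqref{eq:local}, the variance of $f$ within the $i$th interval is at most $4\bar V_i$, and $(\bar f_i-\bar f_{i+1})^2\le4(\bar V_i+\bar V_{i+1})$. The Cauchy--Schwarz inequality gives $(\bar f_j-\bar f_1)^2\le8M\sum_{i\le j}\bar V_i$. Together with \eqref{eq:tail}, this yields
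\begin{align*}
\Var_\nu(f)&\le\sum_j\nu_j\big(4\bar V_j+(\bar f_j-\bar f_1)^2\big)
\le4\nu(V)+8M\sum_i\bar V_i\sum_{j\ge i}\nu_j\\
&\le\Big(4+\frac{20M^2}\alpha\Big)\nu(V)\le C\,\nu(V).
\end{align*}
Average over the fibers and use $\pi(V)\le\cE(F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\eta=\eps/(4Nd)$. Every row of every parameter has an entry of size at least $\eta$. Call $\theta$ \emph{sharp} if each row has exactly one such entry, and let $\sigma(\theta)$ be the program formed by these entries. For sharp $\theta$, a union bound and \eqref{eq:affine} give
\begin{equation}\label{eq:sharp}
\PP_{\sigma\sim\theta}\big(\sigma\ne\sigma(\theta)\big)\le d\eta\le\frac\eps4,
\qquad
N\,\big|J(\theta)-J(\sigma(\theta))\big|\le\frac12 .
\end{equation}
Call $\theta$ \emph{bad} if it is not sharp, or if $\sigma(\theta)$ is not $(L,\delta)$-stable.

Fix a time $t$. Draw $\theta\sim\Pi(\cdot\mid B_t)$ and then $\sigma\sim\theta$. By Proposition~\ref{prop:gibbs}(ii), given $B_t$ this is the same as drawing $\sigma\sim\hat\theta(B_t)$. In view of \eqref{eq:sharp}, it suffices to show that $\PP(\theta\text{ is bad})\le3\eps/4$ on average over $t\in[0,T]$.

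Use the preceding lemmas with $F=\sqrt{h_t}$, and write $\cE_t=\cE(F)$. The pair $(\theta,B_t)$ has density $F(B)^2$ with respect to $\Pi$. Thus $\theta$ has density $f^2+V$ with respect to $\pi$, and
\begin{equation}\label{eq:density}
\|f\|\le1,\qquad\PP(\theta\text{ is bad})\le\pi(f^2\mathbf 1_{\rm bad})+\cE_t .
\end{equation}

\paragraph{Step 1: parameters that are not sharp.} For a pair $p$, let $W_p$ be the event that both its entries are at least $\eta$. On a $p$-fiber, this implies $u\in[\eta,1-\eta]$. By \eqref{eq:fiber},
\[
\nu(W_p)\le\frac{\nu([\eta,1-\eta])}{\nu([0,\eta])}
\le\frac{e^{-\lambda\eta}\int_\eta^{1-\eta}\frac{du}{u(1-u)}}{e^{-\lambda\eta}\int_0^\eta u^{\alpha-1}\,du}
\le2\alpha\,\eta^{-\alpha}\log\frac1\eta\le\frac{\eps}{4d^2}.
\]
The last step uses $\alpha\log(1/\eta)\le\eps/(16d^2)$, which also gives $\eta^{-\alpha}\le2$. The function $f_p$ is constant on fibers and satisfies $\|f_p\|\le1$. Lemma~\ref{lem:fiber} therefore gives
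\[
\pi(f^2\mathbf 1_{W_p})\le2\|f-f_p\|^2+2\pi(f_p^2\mathbf 1_{W_p})\le2C\cE_t+\frac{\eps}{2d^2}.
\]
Summing over the pairs, we obtain
\begin{equation}\label{eq:step1}
\pi(f^2\mathbf 1_{\text{not sharp}})\le d^2C\cE_t+\frac\eps4 .
\end{equation}

\paragraph{Step 2: sharp parameters with unstable programs.} Fix a sequence of pairs $\mathbf p=(p_1,\dots,p_\ell)$ with $1\le\ell\le L$. Let $S_j$ be the map that swaps the two entries of $p_1$, then those of $p_2$, and so on up to $p_j$. Let $S_0$ be the identity. These maps preserve both $\Dir_\alpha$ and sharpness. Let $U_{\mathbf p}$ be the set of sharp $\theta$ such that
\[
J(\sigma(S_j\theta))\ge J(\sigma(\theta))\ \text{ for all } j\le\ell,\qquad
J(\sigma(S_\ell\theta))\ge J(\sigma(\theta))+\delta .
\]
An edit from $a$ to $b$ in row $r$ is realized by swapping the pair $(r,\{a,b\})$. Hence the sets $U_{\mathbf p}$ cover all sharp parameters whose programs are unstable.

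By \eqref{eq:sharp}, on $U_{\mathbf p}$ we have $NJ(\theta)\le NJ(S_j\theta)+1$ for every $j$, and $NJ(\theta)\le NJ(S_\ell\theta)+1-N\delta$. Changing variables under $\Dir_\alpha$ shows that every $\varphi\in L^2(\pi)$ satisfies
\begin{equation}\label{eq:change}
\|(\varphi\circ S_j)\mathbf 1_{U_{\mathbf p}}\|^2\le e\,\|\varphi\|^2,
\qquad
\|(\varphi\circ S_\ell)\mathbf 1_{U_{\mathbf p}}\|^2\le e^{1-N\delta}\|\varphi\|^2 .
\end{equation}

Put $D_j=f-f_{p_j}$. The points $S_{j-1}\theta$ and $S_j\theta$ lie on the same $p_j$-fiber, so
\[
f=f\circ S_\ell+\sum_{j=1}^\ell\big(D_j\circ S_{j-1}-D_j\circ S_j\big).
\]
The triangle inequality, \eqref{eq:change} and Lemma~\ref{lem:fiber} give
\[
\|f\mathbf 1_{U_{\mathbf p}}\|\le e^{(1-N\delta)/2}+2L\sqrt{eC\cE_t},
\qquad\text{and hence}\qquad
\pi(f^2\mathbf 1_{U_{\mathbf p}})\le6e^{-N\delta}+22L^2C\cE_t .
\]
There are at most $\sum_{\ell=1}^L(d^2/2)^\ell\le d^{2L}$ sequences. By the choice of $N$,
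\begin{equation}\label{eq:step2}
\pi(f^2\mathbf 1_{\text{sharp and bad}})\le\frac\eps4+22L^2d^{2L}C\cE_t .
\end{equation}

\paragraph{Step 3: averaging over time.} Combining \eqref{eq:density}, \eqref{eq:step1} and \eqref{eq:step2}, we have
\[
\PP(\theta\text{ is bad})\le\frac\eps2+24L^2d^{2L}C\,\cE_t .
\]
By Lemma~\ref{lem:dissipation}, the average of $\cE_t$ over $[0,T]$ is at most $N/(4T)$. The average of the last term is therefore at most
\[
\frac{7800\,L^2d^{2L}N^3}{\alpha T}\le\frac\eps4 .
\]
Thus $\theta$ is bad with probability at most $3\eps/4$ on average over $t$, as required.
\end{proof}

\end{document}
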